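# Constrained Monte Carlo When Every Moment Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many equality constraints, constrained Monte Carlo (nonparametric maximum likelihood) is asymptotically equivalent to the method of control variates. This paper asks what happens when all the moments of an auxiliary variable $\Gamma$ are imposed at once. For atomless $\Gamma$, the estimator exists exactly when the moments do not determine the law. It then solves an $n\times n$ determinant optimization problem with no tuning parameter. For integrands with a finite moment of order greater than two, we prove that the equivalence survives for a class of laws that includes sums of correlated lognormals. It fails for the discrete laws in whose $L^2$ space the polynomials have finite positive codimension. For those laws, every bounded function of $\Gamma$ is integrated with error $O_p(n^{-1+\delta})$ for each $\delta>0$, even when the variance left by polynomial control variates is bounded away from zero.

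## 1 Introduction

Consider the computation of $\alpha=EX$ from independent copies $(X_1,\Gamma_1),\dots,(X_n,\Gamma_n)$ of a pair of real random variables $(X,\Gamma)$. Assume that every moment $E\Gamma^k$ is finite and known, although the law $\mu$ of $\Gamma$ need not be. The time average of a geometric Brownian motion, which underlies an Asian option, is a familiar example ([18]).

Glynn and Szechtman [9] describe two ways to use such information. In their Section 5, the centered powers of $\Gamma$ serve as control variates. Write $g(\Gamma)=E(X|\Gamma)$, and let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the closure $H$ of the polynomials. As more powers are used, the optimal control converges in $L^2$ to $W=(\Pi g)(\Gamma)-\alpha$, and the variance decreases to
$$\sigma_{cv}^2=\operatorname{var}(X-W)=E\operatorname{var}(X|\Gamma)+\|g-\Pi g\|^2. \tag{1}$$
Theorem 3 of [9] asserts that the last term vanishes, but this needs a further hypothesis. By Stieltjes' example, $X=\sin(2\pi\log\Gamma)$ is orthogonal to every polynomial in a standard lognormal $\Gamma$. The same obstruction is well known for polynomial chaos expansions ([8]).

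The second method, in Section 8 of [9], is constrained Monte Carlo. The observations are reweighted so as to maximize the nonparametric, or empirical ([14]), likelihood subject to the known means. For a fixed finite set of constraints, Theorem 7 of [9] shows that the resulting estimator is within $o_p(n^{-1/2})$ of the optimal control variates estimator.

Together, these two sections raise a question. *Can constrained Monte Carlo be run with the entire moment sequence, and does it then still agree with control variates?* Our answers are the following:

1. a proof, in Section 2, that for atomless $\mu$ the estimator exists exactly when $H\ne L^2(\mu)$, together with a reduction of the infinitely many constraints to one $n\times n$ matrix inequality;
2. finite-sample bounds on the weights, in Section 3, for every law that is not determined by its moments;
3. a proof, in Section 4, that the two methods agree when $\Gamma$ is of "lognormal type" and $E|X|^r<\infty$ for some $r>2$;
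4. a proof, in Section 5, that if $H$ has finite positive codimension, then under the same condition on $X$ constrained Monte Carlo also removes the last term of (1), which no polynomial control can do;
5. a proof, also in Section 5, that for a fixed nonzero, continuous, compactly supported integrand, disagreement along a subsequence of sample sizes is Baire-typical among the laws sharing any indeterminate moment sequence.

The closest earlier treatments of infinitely many constraints retain only the first $d_n$ of them, with $d_n$ growing slowly. See [10] and [17] for empirical likelihood, and [15] for least squares control variates. In our problem this leads to the asymptotic variance $\sigma_{cv}^2$, which Theorem 1.1 of [17] identifies as the efficiency bound. The estimator studied here involves no truncation, and item 4 shows that it can do strictly better. Section 6 explains why this is possible.

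We do not classify all laws. Heavy Weibull tails, for instance, are covered by items 1 and 2, but not by items 3 and 4.

## 2 Connections to the Moment Problem

Write $\|\cdot\|_r$ for the norm of $L^r(\mu)$ and $\|\cdot\|=\|\cdot\|_2$. The letter $C$ denotes a finite constant that may change from line to line. Let $\mathcal V$ be the set of laws on $\mathbb R$ with the same moments as $\mu$. The law $\mu$ is *determinate* if $\mathcal V=\{\mu\}$, and *indeterminate* otherwise.

We assume that $\mu$ has infinite support, and let $P_0=1,P_1,\dots$ be its orthonormal polynomials. We use three classical facts ([1]).

* **(F1)** A linear functional on real polynomials that is non-negative on squares is integration against a non-negative measure on $\mathbb R$.
* **(F2)** If $\mu$ is determinate, then $H=L^2(\mu)$. If $\mu$ is indeterminate and $H=L^2(\mu)$, then $\mu$ is discrete.
* **(F3)** Put $\kappa(R)=\sup_{|\zeta|\le R}\sum_k|P_k(\zeta)|^2$. Then $\mu$ is indeterminate if and only if $\kappa(1)<\infty$. In that case the series converges locally uniformly on $\mathbb C$, and $\kappa(R)\le Ce^R$.

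Note that $\kappa(R)$ is the supremum of $|p(\zeta)|^2$ over $|\zeta|\le R$ and complex polynomials with $\|p\|\le1$. In the indeterminate case we identify each $f=\sum c_kP_k\in H$ with the entire function defined by its series. Then $H$ has the reproducing kernel
$$K(x,y)=\sum_{k\ge0}P_k(x)P_k(y),$$
which depends only on the moments. Let $\mathcal S$ be the convex hull of $\{f^2:f\in H,\ \|f\|=1\}$.

No law in $\mathcal V$ is carried by finitely many points $x_1,\dots,x_n$, because $\prod_i(\Gamma-x_i)^2$ has positive mean. The likelihood must therefore be maximized over laws that may place mass outside the sample. (For finitely many constraints, such an enlargement is discussed in [4].)

Call $w\in[0,\infty)^n$ *feasible* for $x_1,\dots,x_n$ if $\sum_iw_i\delta_{x_i}\le\nu$ for some $\nu\in\mathcal V$. The constrained Monte Carlo weights solve
$$\text{Maximize }\prod_{i=1}^nw_i\quad\text{over all feasible } w. \tag{2}$$
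With $x_i=\Gamma_i$, the estimator is
$$\hat\alpha(n)=\sum_{i=1}^nw_iX_i.$$
If $\mu$ is determinate and atomless, only $w=0$ is feasible, and the method is void. The indeterminate case is quite different.

**Theorem 1.** Suppose that $\mu$ is indeterminate. A vector $w\in(0,\infty)^n$ is feasible if and only if
$$\operatorname{diag}(1/w_1,\dots,1/w_n)-\big(K(x_i,x_j)\big)_{i,j\le n}\quad\text{is non-negative definite.} \tag{3}$$
Problem (2) has a unique solution. It depends continuously on $(x_1,\dots,x_n)$, and it has the form $w_i=1/(ns(x_i))$ for some $s\in\mathcal S$.

**Proof.** Apply (F1) to the functional $p\mapsto Ep(\Gamma)-\sum_iw_ip(x_i)$. This shows that $w$ is feasible if and only if
$$\sum_iw_if(x_i)^2\le\|f\|^2 \tag{4}$$
for all polynomials $f$, or equivalently for all $f\in H$. Thus the map $f\mapsto(w_i^{1/2}f(x_i))_i$ must be a contraction. Passing to its adjoint, the largest eigenvalue $\lambda(w,x)$ of the matrix $(w_i^{1/2}K(x_i,x_j)w_j^{1/2})$ must be at most one. For positive $w$ this is (3).

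Let $H_0$ be the span of the functions $K(\cdot,x_i)$, and let $s$ range over convex combinations of squares of unit vectors of $H_0$. The vectors $(s(x_i))_i$ form a compact convex set. It contains a strictly positive vector, since $K(x_i,x_i)\ge1$. Choose $s$ to maximize $\sum_i\log s(x_i)$. Differentiating in the direction $f^2-s$ gives
$$\sum_if(x_i)^2/s(x_i)\le n$$
for every unit vector $f\in H_0$. Projection onto $H_0$ preserves the values $f(x_i)$ and does not increase the norm. Hence $w_i=1/(ns(x_i))$ satisfies (4).

If $w'$ is feasible, then (4) gives $n^{-1}\sum_iw_i'/w_i=\sum_iw_i's(x_i)\le1$. By the arithmetic-geometric mean inequality, $\prod w_i'\le\prod w_i$, with equality only if $w'=w$.

Finally, write $w(x)$ for the solution, let $x^j\to x$, and let $w'$ be a limit point of $w(x^j)$. Since $\lambda$ is continuous, $w'$ is feasible for $x$. The vector $w(x)/\lambda(w(x),x^j)$ is feasible for $x^j$, and its limit is at least $w(x)$ in each coordinate. So $\prod w_i'\ge\prod w_i(x)$, which forces $w'=w(x)$. ∎

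In view of (F2), an atomless law admits constrained Monte Carlo with all its moments exactly when polynomial control variates are incomplete.

Problem (2) amounts to finding the diagonal matrix of least determinant that dominates the kernel matrix. For $n=1$, this is the classical formula $1/K(x,x)$ for the largest possible mass at $x$. The same matrix program is used in [2] to approximate permanents, and the duality argument above is familiar from mixture likelihoods ([13]).

We record one consequence of feasibility. Let $\omega$ be a non-negative measure with $\omega\le\nu\in\mathcal V$, and put $\epsilon=1-\omega(\mathbb R)$. Hölder's inequality for the measure $\nu-\omega$ gives
$$\Big|\int p\,d\omega-Ep(\Gamma)\Big|\le\epsilon^{1-1/k}\|p\|_k \tag{5}$$
for every polynomial $p$ and even integer $k\ge2$. Here we used $\int p^k\,d\nu=\int p^k\,d\mu$.

## 3 Behavior of the Weights

With finitely many constraints, the weights are analyzed by expanding a Lagrange multiplier about zero. Here the multiplier is the function $s$ of Theorem 1, and we work with its likelihood instead. The tool is a covering argument of the kind used for likelihood ratios in [19], applied to products with variable exponents.

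Let $w_1,\dots,w_n$ solve (2) for the sample, and put $\epsilon_n=1-\sum_iw_i$. A *bounded annihilator* is a bounded Borel function $h$ such that $Eh(\Gamma)\Gamma^k=0$ for all $k\ge0$.

**Theorem 2.** Suppose that $\mu$ is indeterminate. Fix $R>0$ and a bounded annihilator $h$, and set $D=2\log^2(16n\kappa(2R))$. With probability at least $1-nP(|\Gamma|>R)-3e^{1-D/4}$,
$$\epsilon_n\le\frac Dn,\qquad\sum_{i=1}^n(nw_i-1)^2\le10D^2,\qquad\Big|\sum_{i=1}^n\Big(w_i-\frac1n\Big)h(\Gamma_i)\Big|\le\frac{2D}n\sup|h|. \tag{6}$$

**Proof.** Write $\kappa=\kappa(2R)$. Each $s\in\mathcal S$ is entire and bounded by $\kappa$ on $|\zeta|\le2R$. Hence $s(\zeta)=\sum_ja_j(\zeta/2R)^j$ with $a_j\in[-\kappa,\kappa]$.

Let $m=\lceil\log_2(4n\kappa)\rceil$. If the coefficients $a_0,\dots,a_m$ of two members of $\mathcal S$ agree to within $1/(4n)$, then the two functions differ on $[-R,R]$ by at most $1/(2n)+2\kappa2^{-m}\le1/n$. So there are $s_1,\dots,s_N\in\mathcal S$, with
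$$\log N\le(m+1)\log(9n\kappa)\le3D/4,$$
such that every $s\in\mathcal S$ satisfies $s\le s_j+1/n$ on $[-R,R]$ for some $j$.

By scaling, assume that $|h|\le1$. Let $b$ be one of the three functions $1$, $(1+h)/2$, $(1-h)/2$. Each $s_j$ has mean one and is an $L^1(\mu)$ limit of polynomials, so $Eb(\Gamma)(s_j(\Gamma)-1)=0$. Since $t^b\le1+b(t-1)$ for $t>0$ and $0\le b\le1$,
$$E\prod_{i=1}^n\big(s_j(\Gamma_i)+1/n\big)^{b(\Gamma_i)}\le(1+1/n)^n\le e.$$
By Markov's inequality, with the stated probability all $3N$ of these products are at most $e^D$ and all $|\Gamma_i|\le R$. We work on this event.

Put $v_i=nw_i$ and $\ell_i=-\log v_i$. Theorem 1 gives $\ell_i=\log s(\Gamma_i)$ for some $s\in\mathcal S$. Therefore $\sum_ib(\Gamma_i)\ell_i\le D$ for all three choices of $b$. With $L=\sum_i\ell_i$, this says that
$$L\le D,\qquad\Big|\sum_ih(\Gamma_i)\ell_i\Big|\le2D-L.$$
The numbers $\phi_i=v_i-1+\ell_i$ satisfy
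$$\phi_i\ge(v_i^{1/2}-1)^2,\qquad\sum_i\phi_i+n\epsilon_n=L.$$
The first bound in (6) follows at once. The second follows from $(v_i-1)^2\le8\phi_i+2\phi_i^2$ and $D\ge1$. For the third, $v_i-1=\phi_i-\ell_i$ gives
$$\Big|\sum_i(v_i-1)h(\Gamma_i)\Big|\le L+(2D-L)=2D.\qquad∎$$

Take $R$ to be a small power of $n$. Since $\Gamma$ has all moments, Theorem 2 and (F3) show that for every indeterminate $\mu$ and every $\delta>0$,
$$\epsilon_n=O_p(n^{-1+\delta}),\qquad\sum_i(nw_i-1)^2=O_p(n^\delta). \tag{7}$$

This lets us remove the part of $X$ that is not a function of $\Gamma$. Suppose that $E|X|^r<\infty$ with $r>2$. Given the $\Gamma_i$'s, the sum $\sum_i(w_i-1/n)(X_i-g(\Gamma_i))$ has mean zero and variance at most
$$n^{-2}\sum_i(nw_i-1)^2\cdot\max_{i\le n}\operatorname{var}(X_i|\Gamma_i)=O_p(n^{-2+\delta+2/r}).$$
For small $\delta$ this is $o_p(1/n)$. Consequently,
$$\hat\alpha(n)=\sum_{i=1}^nw_ig(\Gamma_i)+\frac1n\sum_{i=1}^n\big(X_i-g(\Gamma_i)\big)+o_p(n^{-1/2}). \tag{8}$$

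## 4 Connections to Control Variates

By (5) and (6), the weights integrate polynomials almost exactly, and they leave sample means of bounded annihilators almost unchanged. The two methods should therefore agree when $g$ is close to a sum of functions of these two kinds. We now describe a class of laws for which this always happens.

A non-negative $\Gamma$ with all moments finite is of *lognormal type* if:

* **(L1)** on some half-line $(z_0,\infty)$, the law of $\log\Gamma$ has a density lying between two positive multiples of $e^{-U}$, where $U(z)-cz^2$ is finite and concave for some $c>0$;
* **(L2)** $\log E\Gamma^k\le e^{o(k)}$ as $k\to\infty$.

These conditions concern only the right tail. The next result verifies them in the main applications. Its use of Ehrhard's inequality follows Hörfelt's work [11] on the indeterminacy of such laws.

**Proposition 1.** Let $Z$ be a sample-continuous Gaussian process on a compact metric space carrying a finite measure $\pi$. If $\Gamma=\int e^{Z(t)}\pi(dt)$ is unbounded, then it is of lognormal type. In particular, this covers finite sums of correlated lognormals and time averages of geometric Brownian motion.

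**Proof.** Minkowski's inequality gives $E\Gamma^k\le e^{Ck^2}$ for real $k\ge1$. This proves (L2), and it gives $P(\log\Gamma>z)\le e^{-z^2/(4C)}$ for large $z$.

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality ([7]) states that $\Phi^{-1}(P(Z\in A))$ is concave under Minkowski combinations of closed convex sets $A$. Since $\log\Gamma$ is a continuous convex function of $Z$, the function $\psi(z)=\Phi^{-1}(P(\log\Gamma\le z))$ is finite and concave for large $z$. The tail bound gives $\liminf\psi(z)/z>0$.

Thus, on a half-line $[z_0,\infty)$, $\psi$ is positive and its right derivative $\psi'$ is non-increasing and bounded away from $0$ and $\infty$. The density of $\log\Gamma$ there is $(2\pi)^{-1/2}\psi'e^{-U}$ with $U=\psi^2/2$. For $z_0\le z<y$,
$$U'(y)-U'(z)\le(\psi(y)-\psi(z))\psi'(z)\le\psi'(z_0)^2(y-z),$$
which proves (L1). ∎

**Theorem 3.** Suppose that $\Gamma$ is of lognormal type and that $E|X|^r<\infty$ for some $r>2$. Then $\mu$ is indeterminate and, with $W_i=(\Pi g)(\Gamma_i)-\alpha$,
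$$\hat\alpha(n)=\frac1n\sum_{i=1}^n(X_i-W_i)+o_p(n^{-1/2})$$
as $n\to\infty$. In particular, $n^{1/2}(\hat\alpha(n)-\alpha)\Rightarrow\sigma_{cv}N(0,1)$.

The difficulty is that $g-\Pi g$ is usually unbounded. We obtain bounded annihilators by projecting with respect to a measure whose tail has been thinned.

Increase $z_0$ so that $z_0\ge0$ and $U(z)-cz^2$ has a supporting line at $z_0$. Continue $U(z)-cz^2$ to the left along that line. Then $U(z)-cz^2$ is concave on $\mathbb R$, and $U(z)\le2cz^2+C$. Put $T_0=z_0+1$. For $T\in[T_0,\infty]$, define
$$U_T(z)=U(z)+4c(z-T)_+^2,\qquad a_T(x)=e^{-4c(\log x-T)_+^2},\qquad\mu_T=a_T\mu,$$
$$M_T(t)=\int_{\mathbb R}e^{tz-U_T(z)}dz,\qquad e_k(x)=x^k/M_T(2k)^{1/2}.$$
Here $a_T(0)=1$ and $\mu_\infty=\mu$. With $c_1=5c$, the function $U_T(z)-c_1z^2$ is concave.

**Lemma 1.** There is a constant $C$, independent of $T$, such that for all $j,k\ge0$ and $0<\theta<1$,
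$$\int e_je_k\,d\mu_T\le Ce^{-(j-k)^2/(4c_1)},\qquad\int e_k^{2\theta}\,d\mu_T\le Ce^{-\theta(1-\theta)k^2/c_1}, \tag{9}$$
and such that every complex polynomial $p=\sum_k\gamma_ke_k$ satisfies
$$|p(\zeta)|^2\le Ce^{U_T(z)}\sum_k|\gamma_k|^2\quad\text{for }|\zeta|\le e^z, \tag{10}$$
$$C^{-1}\sum_k|\gamma_k|^2\le\int|p|^2\,d\mu_T\le C\sum_k|\gamma_k|^2. \tag{11}$$

**Proof.** The function $\chi(z)=c_1z^2-U_T(z)$ is convex, and
$$M_T(t)=e^{t^2/(4c_1)}\int e^{-c_1y^2+\chi(y+t/(2c_1))}dy.$$
Mixtures of log-convex functions are log-convex, so $\log M_T(t)-t^2/(4c_1)$ is convex.

Also, $\int x^td\mu_T\le CM_T(t)$ for $t\ge0$. On $x>e^{z_0}$ this is (L1), and the rest of the integral is at most $e^{tz_0}\le C\int_{z_0}^{T_0}e^{tz-U(z)}dz$. Now (9) follows from convexity, applied at $j+k$ between $2j$ and $2k$, and at $2\theta k$ between $0$ and $2k$. The first bound in (9) implies the upper bound in (11).

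Given $z$, concavity provides $u$ with $U_T(z+y)\le U_T(z)+uy+c_1y^2$ for all $y$. Hence
$$M_T(2k)\ge(\pi/c_1)^{1/2}\,e^{2kz-U_T(z)}\,e^{(2k-u)^2/(4c_1)}.$$
So $\sum_ke_k(e^z)^2\le Ce^{U_T(z)}$, and (10) follows from the Cauchy-Schwarz inequality.

For the lower bound in (11), we adapt the argument behind Krein's criterion for indeterminacy. Let $p\ne0$. The function $\log|p(e^\zeta)|^2$ is subharmonic and at most $C_p(1+|\operatorname{Re}\zeta|)$. In the strip $0<\operatorname{Im}\zeta<2\pi$ it is therefore dominated by the Poisson integral of its boundary values, and these values are the same on the two edges. Thus, for $0<y<2\pi$,
$$\log|p(e^{z+iy})|^2\le E\log|p(e^{z+\xi})|^2,$$
where $\xi$ is the horizontal displacement of a planar Brownian motion started at height $y$ and stopped on leaving the strip.

Here $E\xi=0$ and $E\xi^2=y(2\pi-y)\le\pi^2$, so $EU_T(z+\xi)\le U_T(z)+c_1\pi^2$. Jensen's inequality gives
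$$|p(e^{z+iy})|^2e^{-U_T(z)}\le e^{c_1\pi^2}E\big[|p(e^{z+\xi})|^2e^{-U_T(z+\xi)}\big].$$
Integrate over $z$ and average over $y$. By Parseval's identity,
$$\sum_k|\gamma_k|^2\le e^{c_1\pi^2}\int_{\mathbb R}|p(e^z)|^2e^{-U_T(z)}dz. \tag{12}$$

By (L1), the part of this integral over $z>z_0$ is at most $C\int|p|^2d\mu_T$. Since $U_T\le U_{T_0}$, it remains to show that
$$\int_{-\infty}^{z_0}|p(e^z)|^2e^{-U(z)}dz\le C\int_{z_0}^\infty|p(e^z)|^2e^{-U_{T_0}(z)}dz.$$
If this fails, there is a sequence of polynomials for which the left integral equals one and the right integral tends to zero. By (10) and (12) with $T=T_0$, the sequence is locally bounded on $\mathbb C$. A subsequence converges locally uniformly to an entire function that vanishes on $(e^{z_0},\infty)$, and hence everywhere. The left integral then tends to zero, a contradiction. ∎

**Lemma 2.** Suppose that $\Gamma$ is of lognormal type and $g\in L^r(\mu)$ with $r>2$. There exist $\tau>0$, polynomials $q_d$, and bounded annihilators $h_d$ such that, as $d\to\infty$,
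$$\|g-q_d-h_d\|\le Ce^{-\tau d},\qquad\|q_d\|_4+\sup|h_d|\le\exp(e^{o(d)}).$$

**Proof.** We may take $r\le4$. Constants below do not depend on $d$ or $T$. Put $g_d=gI(|g|\le e^d)$, so that $\|g-g_d\|\le Ce^{-d(r-2)/2}$.

For a finite $T$ to be chosen, let $f$ be the projection of $g_d$ onto the closure of the polynomials in $L^2(\mu_T)$. By (11), $f=\sum_k\gamma_ke_k$, where $\gamma$ is the unique $\ell^2$ solution of $G\gamma=\beta$, with
$$G_{jk}=\int e_je_k\,d\mu_T,\qquad\beta_k=\int g_de_k\,d\mu_T.$$
Moreover, $\|G^{-1}\|\le C$. Hölder's inequality and (9), with $2\theta=r/(r-1)$, give $\sum_ke^{2k}\beta_k^2\le C$.

We transfer this decay to $\gamma$ by the conjugation argument of Combes and Thomas [6]. Let $G_\tau$ have entries $e^{\tau(j-k)}G_{jk}$. By (9),
$$\|G_\tau-G\|\le C\sum_{l\in\mathbb Z}|e^{\tau l}-1|e^{-l^2/(4c_1)},$$
which tends to zero with $\tau$. Fix $\tau\in(0,1)$ so small that $G_\tau$ is invertible with $\|G_\tau^{-1}\|\le C$. If $G_\tau y=(e^{\tau j}\beta_j)_j$, then $(e^{-\tau k}y_k)_k$ solves $G\gamma=\beta$. Hence $\sum_ke^{2\tau k}\gamma_k^2\le C$.

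Now set
$$q_d=\sum_{k\le d}\gamma_ke_k,\qquad h_d=a_T\cdot(g_d-f),$$
with $h_d=0$ on the negative axis. By the definition of $f$, the function $h_d$ is orthogonal in $L^2(\mu)$ to all polynomials.

The bound (10) extends to $f$. It gives $|f|\le C$ on $[0,1]$. For $z\ge0$ and $u=(z-T)_+$, it gives
$$a_T(e^z)|f(e^z)|\le Ce^{U(z)/2-2cu^2}\le Ce^{cz^2-2cu^2}\le Ce^{2cT^2}.$$
So $\sup|h_d|\le e^d+Ce^{2cT^2}$. Since $M_T(2k)\ge\int_{z_0}^{T_0}e^{-U}$, we also have $\|q_d\|_4\le CB_d$, where $B_d=1+E\Gamma^{4d}$.

Finally,
$$g_d-q_d-h_d=a_T\cdot(f-q_d)+(1-a_T)(g_d-q_d).$$
The first term has $L^2(\mu)$ norm at most $Ce^{-\tau d}$, by (11) and $a_T^2\le a_T$. By Hölder's and Markov's inequalities, the second has norm at most
$$\|g_d-q_d\|_r\,P(\Gamma>e^T)^{1/2-1/r}\le CB_de^{-T(1/2-1/r)}.$$
Choose $T=T_0+(d+\log B_d)/(1/2-1/r)$. The last bound is then at most $Ce^{-d}$, and $T\le e^{o(d)}$ by (L2). Both assertions follow, after decreasing $\tau$ if necessary. ∎

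**Proof of Theorem 3.** With $T=\infty$, (10) and (11) give $\kappa(e^z)\le Ce^{2cz^2}$. So $\mu$ is indeterminate by (F3), and Theorem 2 applies with $R=n$ and $D=O(\log^4n)$.

Use Lemma 2 with $d=\lceil5\tau^{-1}\log\log n\rceil$, and write $g=q+h+\rho$ with $q=q_d$ and $h=h_d$. Then
$$\|\rho\|=O(\log^{-5}n),\qquad\|q\|_4+\sup|h|\le n^{o(1)}.$$
We have
$$\begin{aligned}\sum_iw_ig(\Gamma_i)-\alpha={}&\Big[\sum_iw_iq(\Gamma_i)-Eq(\Gamma)\Big]+\sum_i\Big(w_i-\frac1n\Big)h(\Gamma_i)+\sum_i\Big(w_i-\frac1n\Big)\rho(\Gamma_i)\\&+\frac1n\sum_i\big[(g-q)(\Gamma_i)-E(g-q)(\Gamma)\big].\end{aligned}$$
By (5) with $k=4$ and (6), the first two terms are $O_p(n^{-3/4+o(1)})$ and $O_p(n^{-1+o(1)})$. By (6) and the Cauchy-Schwarz inequality, the third is $O_p(n^{-1/2}D\|\rho\|)=o_p(n^{-1/2})$.

Since $\Pi g-q=\Pi\rho$ tends to zero in $L^2(\mu)$, replacing $q$ by $\Pi g$ changes the fourth term by $o_p(n^{-1/2})$. Note that $E(g-\Pi g)(\Gamma)=0$. Substitution in (8) completes the proof. ∎

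Thus, for laws of lognormal type, the likelihood reproduces the optimal combination of infinitely many controls. The analyst neither selects a degree nor estimates a control coefficient.

## 5 Connections to Stratification

Suppose now that $\mu$ is indeterminate and that $H$ has finite codimension in $L^2(\mu)$. Such laws are called *canonical*, and every indeterminate moment sequence has canonical solutions of each finite codimension ([5]).

Canonical laws are discrete. If the masses of the atoms were known, one could post-stratify on $\Gamma$, aiming at the variance $E\operatorname{var}(X|\Gamma)$. Those masses are not determined by the moments. Nevertheless, positivity forces any solution that is nearly carried by the same atoms to give them nearly the same masses.

**Lemma 3.** Suppose that $\mu$ is canonical. Its support $A$ has no finite accumulation point. For each $\delta\in(0,1)$ there is a constant $C$ such that
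$$\sum_{x\in A}|\omega(x)-\mu(x)|\le C\big(1-\omega(A)\big)^{1-\delta}$$
for every non-negative measure $\omega$ on $A$ that is dominated by some $\nu\in\mathcal V$.

**Proof.** Let $J$ be multiplication by the indicator of $[-R,R]$ on $L^2(\mu)$. The operator $J\Pi$ is Hilbert-Schmidt, because $\sum_k\|JP_k\|^2\le\kappa(R)$. The operator $J(I-\Pi)$ has finite rank. So the projection $J$ is compact, and hence of finite rank. This means that $A\cap[-R,R]$ is finite.

Let $m$ be the codimension of $H$. Put $\Delta=\omega-\mu$ and $\eta=(1-\omega(A))^{1-\delta}$, and fix an even $k\ge1/\delta$. Then
$$\sum_{y\in A}f(y)^2\Delta(y)\le0\quad(f\in H),\qquad\Big|\sum_{y\in A}p(y)\Delta(y)\Big|\le\eta\|p\|_k\quad(p\text{ a polynomial}). \tag{13}$$
The first inequality holds for polynomials because $\omega\le\nu$, and it extends to $H$ by Fatou's lemma. The second follows from (5).

Any $m+1$ atoms carry a nonzero element of $L^2(\mu)$ that lies in $H$. By the first inequality in (13), the set $B=\{y:\Delta(y)>0\}$ therefore has at most $m$ points.

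Fix $x\in A$, and let $d_x>0$ be its distance from the rest of $A$. Put
$$p(y)=\prod_{a\in B\setminus\{x\}}\Big(\frac{y-a}{x-a}\Big)^2.$$
Then $p(x)=1$, $0\le p(y)\le(1+|y-x|/d_x)^{2m}$, and $p(y)\Delta(y)\le0$ for $y\ne x$. Applying (13) to the polynomial $(y-x)^2p(y)$ gives
$$d_x^2\sum_{y\ne x}p(y)|\Delta(y)|\le C_x\eta,$$
where $C_x$ does not depend on $\omega$. Applying (13) to $p$ itself, and enlarging $C_x$, we obtain
$$|\Delta(x)|\le C_x\eta. \tag{14}$$

It remains to obtain a bound that is uniform over the atoms. Since $\dim H^\perp=m$, there is a finite set $F\subset A$ such that $\|h\|\le C\|hI_F\|$ for all $h\in H^\perp$. For $a\in A\setminus F$, let $u_a=\mu(a)^{-1/2}I_{\{a\}}$. Then $|\langle u_a,h\rangle|\le C\|hI_F\|$ on $H^\perp$. Hence there is a function $v_a$ carried by $F$, with $\|v_a\|\le C$, such that $\langle v_a,h\rangle=\langle u_a,h\rangle$ for all $h\in H^\perp$.

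Thus $u_a-v_a\in H$. By (13) and (14),
$$\frac{\Delta(a)}{\mu(a)}\le\sum_{x\in F}v_a(x)^2|\Delta(x)|\le C\eta,$$
with $C$ independent of $a$. Multiplying by $\mu(a)$ and summing, and using (14) on $F$, gives $\sum\Delta_+\le C\eta$. The lemma follows, since $\sum|\Delta|=2\sum\Delta_++1-\omega(A)$. ∎

**Theorem 4.** Suppose that $\mu$ is canonical and that $E|X|^r<\infty$ for some $r>2$. Then
$$\hat\alpha(n)=\alpha+\frac1n\sum_{i=1}^n\big(X_i-E(X_i|\Gamma_i)\big)+o_p(n^{-1/2})$$
as $n\to\infty$, so the asymptotic variance is $E\operatorname{var}(X|\Gamma)$. This is strictly less than $\sigma_{cv}^2$ whenever $g\notin H$. If $X$ is a bounded function of $\Gamma$, then $\hat\alpha(n)-\alpha=O_p(n^{-1+\delta})$ for every $\delta>0$.

**Proof.** Apply Lemma 3 to $\omega=\sum_iw_i\delta_{\Gamma_i}$. By (7),
$$\sum_{x\in A}|\omega(x)-\mu(x)|=O_p(n^{-1+\delta})$$
for every $\delta>0$. This proves the last assertion.

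In general, $\max_i|g(\Gamma_i)|\le n^{1/r}$ with probability tending to one. On that event,
$$\Big|\sum_iw_ig(\Gamma_i)-\alpha\Big|\le n^{1/r}\sum_{x\in A}|\omega(x)-\mu(x)|+E|g(\Gamma)|I(|g(\Gamma)|>n^{1/r}).$$
The right side is $O_p(n^{-1+1/r+\delta})$, which is $o_p(n^{-1/2})$ for small $\delta$. Now use (8) and (1). ∎

**Example.** Let $P(\Gamma=e^k)$ be proportional to $e^{-k^2}$ for $k=-1,0,1,\dots$. We check that $H$ has codimension one.

Put $Q(x)=\prod_{l\ge-1}(1-xe^{-l})$. Then $|Q'(e^k)|$ lies between two positive multiples of $e^{(k^2+k)/2}$, and $|Q|\ge C^{-1}e^{N^2/2}$ on the circle $|x|=e^{N+1/2}$. The residue theorem gives $\sum_kp(e^k)/Q'(e^k)=0$ for every polynomial $p$. The function $h(e^k)=e^{k^2}/Q'(e^k)$ satisfies $\|h\|^2\le C\sum_ke^{-k}$, so it is a nonzero element of $H^\perp$. By (F2), $\mu$ is indeterminate.

For $N>j\ge0$, let $p_N(x)=\prod_{0\le l\le N,\,l\ne j}(1-xe^{-l})$. For $k>N$ we have $p_N(e^k)^2e^{-k^2}\le e^{2j-k}$. So $p_N$ converges in $L^2(\mu)$ to a function that is carried by $\{e^{-1},e^j\}$ and is nonzero at $e^j$. An element of $H^\perp$ is therefore determined by its value at $e^{-1}$, and the codimension is one.

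Now take $X=I(\Gamma=1)$. Since $h(1)\ne0$, we have $\sigma_{cv}^2>0$. With any fixed polynomial control, of any degree, the sample mean has standard deviation at least $\sigma_{cv}n^{-1/2}$. Constrained Monte Carlo uses the same moments and has error $O_p(n^{-1+\delta})$.

The disagreement between the two methods is not confined to discrete laws. To see this, give $\mathcal V$ the topology of weak convergence. We use the following facts about an indeterminate moment sequence ([1], [3], [5]):

* The space $\mathcal V$ is compact and metrizable.
* The canonical solutions are dense. They correspond to the real rational parameters (including $\infty$) in Nevanlinna's parametrization.
* The absolutely continuous solutions are dense, and some of them have strictly positive densities.

**Theorem 5.** Fix an indeterminate moment sequence and a nonzero continuous function $g$ with compact support, and let $X=g(\Gamma)$. There is a dense $G_\delta$ subset of $\mathcal V$ with the following property. If the law of $\Gamma$ belongs to it, then that law is atomless with support $\mathbb R$, $\sigma_{cv}^2>0$, and
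$$n^{3/4}(\hat\alpha(n)-\alpha)\Rightarrow0$$
along a subsequence of sample sizes.

**Proof.** By Theorem 1, $\hat\alpha(n)$ is a bounded continuous function of $(\Gamma_1,\dots,\Gamma_n)$, and it is the same function for every law in $\mathcal V$. Hence
$$r_n(\nu)=E_\nu\min\Big(1,\ n^{3/4}\Big|\hat\alpha(n)-\int g\,d\nu\Big|\Big)$$
is continuous on $\mathcal V$. For each $N$, the open set $\bigcup_{n\ge N}\{r_n<1/N\}$ contains every canonical solution, by Theorem 4. It is therefore dense.

The sets $\{\nu:\max_x\nu(\{x\})<1/N\}$ are open, as are the sets $\{\nu:\nu(I)>0\}$ for open intervals $I$ with rational endpoints. They are also dense: mix any absolutely continuous solution with a small multiple of one that has a positive density.

By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. Its members are atomless, have full support, and satisfy $\liminf r_n=0$. If $\sigma_{cv}^2$ vanished for one of them, $g$ would agree on $\mathbb R$ with an entire function. This is impossible for a nonzero function with compact support. ∎

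In particular, the lognormal moment sequence supports both kinds of behavior. One rule for computing weights matches control variates when $\Gamma$ is lognormal, and improves on their rate of convergence under other laws with the same moments.

## 6 Connections to Semiparametric Efficiency

We finish by showing that the variances in Theorems 3 and 4 are both optimal. Consider the model consisting of all laws of $(X,\Gamma)$ whose second marginal lies in $\mathcal V$. We use the convolution theorem ([16], Section 25.3). Given a linear space of scores of submodels, it bounds the asymptotic variance of a regular estimator of $\alpha$ from below by the squared norm of the projection of $X-\alpha$ onto the closure of that space.

Let $h$ be a bounded annihilator, and let $u(X,\Gamma)$ be bounded with $E(u|\Gamma)=0$. For small $t$, the densities $1+t(h+u)$ stay in the model. The closure of the scores $u$ contains $X-g(\Gamma)$, so the bound is always at least $E\operatorname{var}(X|\Gamma)$. Theorem 4 attains this value.

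For laws of lognormal type, Lemma 2 shows that $h_d\to g-\Pi g$ in $L^2(\mu)$. The bound is then at least $\sigma_{cv}^2$, which Theorem 3 attains.

The difference between the two cases lies in the tangent space of $\mathcal V$. Suppose that $\mu$ is canonical, and let $\nu_t$ be a path in $\mathcal V$ through $\mu$ that is differentiable in quadratic mean. Then $\nu_t(A^c)=o(t^2)$. Lemma 3, applied to the restriction of $\nu_t$ to $A$, shows that the total variation distance from $\nu_t$ to $\mu$ is $o(t)$. So every such path has score zero, and the tangent space is $\{0\}$ even when $H^\perp\ne\{0\}$.

The efficiency argument in [17] identifies the tangent space with the orthogonal complement of the constraints, on the ground that bounded functions are dense in that complement. Hristache and Patilea [12] point out that steps of this kind require proof. They also give an example of nested models, not defined by moment constraints, whose tangent spaces do not pass to the limit. The example of Section 5 shows that the step can fail for the powers of a single random variable, and Theorem 4 shows that constrained Monte Carlo attains the resulting smaller variance.

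## References

1. Akhiezer, N.I. (1965) The Classical Moment Problem and Some Related Questions in Analysis. Oliver and Boyd, Edinburgh.
2. Anari, N., Gurvits, L., Oveis Gharan, S., and A. Saberi (2017) Simply Exponential Approximation of the Permanent of Positive Semidefinite Matrices. Proc. 58th IEEE Symposium on Foundations of Computer Science.
3. Berg, C., and J.P.R. Christensen (1981) Density Questions in the Classical Theory of Moments. Ann. Inst. Fourier 31:3:99-114.
4. Bergsma, W., Croon, M., and L.A. van der Ark (2012) The Empty Set and Zero Likelihood Problems in Maximum Empirical Likelihood Estimation. Electron. J. Statist. 6:2356-2361.
5. Buchwalter, H., and G. Cassier (1984) Mesures canoniques dans le problème classique des moments. Ann. Inst. Fourier 34:2:45-52.
6. Combes, J.M., and L. Thomas (1973) Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators. Comm. Math. Phys. 34:251-270.
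7. Ehrhard, A. (1983) Symétrisation dans l'espace de Gauss. Math. Scand. 53:281-301.
8. Ernst, O.G., Mugler, A., Starkloff, H.-J., and E. Ullmann (2012) On the Convergence of Generalized Polynomial Chaos Expansions. ESAIM Math. Model. Numer. Anal. 46:317-339.
9. Glynn, P.W., and R. Szechtman (2002) Some New Perspectives on the Method of Control Variates. In: Monte Carlo and Quasi-Monte Carlo Methods 2000. Springer, Berlin, 27-49.
10. Hjort, N.L., McKeague, I.W., and I. Van Keilegom (2009) Extending the Scope of Empirical Likelihood. Ann. Statist. 37:1079-1111.
11. Hörfelt, P. (2005) The Moment Problem for Some Wiener Functionals: Corrections to Previous Proofs (with an Appendix by H.L. Pedersen). J. Appl. Probab. 42:851-860.
12. Hristache, M., and V. Patilea (2011) Semiparametric Efficiency Bounds for Seemingly Unrelated Conditional Moment Restrictions. arXiv:1111.6428.
13. Lindsay, B.G. (1983) The Geometry of Mixture Likelihoods: A General Theory. Ann. Statist. 11:86-94.
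14. Owen, A.B. (2001) Empirical Likelihood. Chapman and Hall/CRC, Boca Raton.
15. Portier, F., and J. Segers (2019) Monte Carlo Integration with a Growing Number of Control Variates. J. Appl. Probab. 56:1168-1186.
16. van der Vaart, A.W. (1998) Asymptotic Statistics. Cambridge University Press, Cambridge.
17. Wang, S., and H. Peng (2023) Easy Maximum Empirical Likelihood Estimation of Linear Functionals of a Probability Measure with Infinitely Many Constraints. arXiv:2302.14768.
18. Willems, S. (2019) Asian Option Pricing with Orthogonal Polynomials. Quant. Finance 19:605-618.
19. Wong, W.H., and X. Shen (1995) Probability Inequalities for Likelihood Ratios and Convergence Rates of Sieve MLEs. Ann. Statist. 23:339-362.
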